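# An Order Barrier at Twice the Mean for Sign-Preserving Pathwise Gradients of Classical Count Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise gradient estimators for count variables can be made unbiased for all polynomials up to a chosen degree, called their order. We determine how far the order can be raised before the estimator must point the wrong way, in expectation, on some monotone objective. We treat the natural-parameter gradient of Poisson variables, Negative-Binomial variables, and Binomial variables with success probability below $1/2$. Estimators may use the derivative of the objective anywhere on the support, and no other information about it. As the mean $\mu$ grows with the variance-to-mean ratio fixed, the largest sign-preserving order is

$$2\mu+(1+o(1))\left(\tfrac14\kappa_3\log^2\mu\right)^{1/3},$$

where $\kappa_3$ is the third cumulant. Below this barrier, an explicit one-sample estimator has, for every objective, at most $1+o(1)$ times the second moment of the order-2 least-norm estimator. Above it, extra samples and nonlinear processing cannot restore the sign, and the worst-case second-moment ratio of every one-sample weight diverges. We find the exact exponent of this divergence near the barrier.

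## 1 Introduction

A pathwise estimator has the form $w(Z)f'(Z)$, where the weight $w$ plays the role of a sample velocity. Suppose that raising a parameter makes a continuous variable stochastically larger. Its inverse-CDF velocity is then nonnegative, so an increasing objective never receives a negative gradient estimate.

For count variables, no weight is unbiased for all smooth $f$. He and Wu (2026) ask only for unbiasedness on polynomials of degree at most $D$. They take the weight of least norm, called Fini-$D$, and prove that it minimizes the variance of the weight.

That guarantee controls neither the sign of the estimate nor its second moment on a given objective. Fini-2 is nonnegative. Poisson Fini-3 is a quadratic with negative leading coefficient, so at every rate there is an increasing objective on which its mean is negative. Is this a defect of the least-norm rule, or an unavoidable price of higher order?

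For large means, we show that it is avoidable up to about twice the mean and unavoidable afterwards.

**Contributions.** The results concern the three families above. Asymptotics are for $\mu\to\infty$ at a fixed variance-to-mean ratio.

- **Nonnegative weights of high order.** At every mean we construct a nonnegative weight of order about $2\mu$. For $\mu\ge1$ it is at most seven times the Fini-2 weight at every count (§3, Proposition 4.1).
- **A sharp barrier.** We find the first two terms of the largest sign-preserving order. The impossibility half covers adaptive, nonlinear and multi-sample estimators that see only $f'$ on the support (Corollary 4.3).
- **Gradient second moments.** The same barrier governs the worst-case second moment of a weight relative to Fini-2. We find its growth exponent near the barrier and, for the Poisson, its exponential rate further out (Theorem 4.2, Proposition 4.4).

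## 2 Background

### 2.1 Count Families

Let $Z$ have probabilities $p_k$, mean $\mu$, and generating function

$$\phi_\mu(y)=(1+\beta-\beta y)^{-\mu/\beta}.$$

For $\beta>0$ this is the Negative Binomial with shape $\mu/\beta$. For $-1<\beta<0$ it is the Binomial with $n=-\mu/\beta$ trials and success probability $-\beta$. For $\beta=0$, where all formulas are read as limits, it is the Poisson.

We assume $\beta\ge-1/2$. The remaining Binomials are obtained from $Z\mapsto n-Z$. Write

$$b=1+2\beta,\qquad c=\frac{\beta}{1+\beta},\qquad \sigma^2=\mu(1+\beta),\qquad \kappa_3=b\sigma^2 .$$

Set $R=\infty$ if $\beta\ge0$, and $R=-1/c$ otherwise.

We differentiate in the natural parameter $\eta$, so $\partial_\eta p_k=(k-\mu)p_k$. A smooth increasing reparameterization only rescales all weights. Let $v_k$ be the law with generating function $\phi_{\mu+\beta}$, and put $v_{-1}=0$. Then

$$\sigma^2v_k=(\mu+\beta k)p_k=(1+\beta)(k+1)p_{k+1}.\tag{1}$$

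Hence $\partial_\eta p_k=\sigma^2(v_{k-1}-v_k)$, and summation by parts gives

$$\partial_\eta\mathbb E[f(Z)]=\sigma^2L(f'),\qquad L(q)=\sum_kv_k\int_0^1q(k+t)\,dt.\tag{2}$$

Fini-2 is the trapezoidal rule for (2). With $\bar v_k=(v_k+v_{k-1})/2$, its weight is

$$w_2^\star(k)=\frac{\mu+bk}{2}=\frac{\sigma^2\bar v_k}{p_k}.$$

Its mean is $\sigma^2\bar L(f')$, where $\bar L(q)=\sum_k\bar v_kq(k)$.

### 2.2 Hard-Sample Estimators

An *objective* is a $C^1$ function on the convex hull of the support whose derivative grows at most polynomially. A *hard-sample estimator* $\hat g(f)$ is any randomized procedure that accesses $f$ only through values of $f'$ on the support.

The estimator has *order* $D$ if it is unbiased for all polynomials of degree at most $D$. It is *sign-preserving* if $\mathbb E[\hat g(f)]\ge0$ for every nondecreasing objective. By (2), the true gradient has this property. Let $D_+$ be the largest order of a sign-preserving hard-sample estimator.

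A one-sample estimator $w(Z)f'(Z)$ is sign-preserving exactly when $w\ge0$. Define its *amplification* by

$$A(w)=\sup_k\frac{|w(k)|}{w_2^\star(k)}.$$

Concentrating $f'$ near one count shows that $A(w)^2$ is the best constant in

$$\mathbb E\big[(w(Z)f'(Z))^2\big]\le A(w)^2\,\mathbb E\big[(w_2^\star(Z)f'(Z))^2\big]\quad\text{for all }f.$$

Let $A_D$ be the infimum of $A(w)$ over order-$D$ weights. By Jensen's inequality, auxiliary randomness in the weight cannot lower the constant. Poisson Fini-3 has infinite amplification.

## 3 Nonnegative Weights of High Order

Fix an order $D$, with $D\le n$ for the Binomial, and put $d=D-1$. We seek masses on the integers that reproduce $L(q)$ whenever $\deg q\le d$.

The main tool is the generating function $Q(y)=\sum_kv_kq(k)y^k$, continued analytically along the negative axis. We express $L(q)$ as a nonnegative rule minus an integral of $Q$ outside the unit disc. We then move that integral onto the unit circle, where the series converges.

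Let $a\in(0,1)$ be random, with $\log\frac a{1-a}$ having density $1/(\pi^2+x^2)$. For $a<1+\beta$, put

$$s=\frac a{1+\beta-a},\qquad F_s(y)=\big(1-\beta s(1-y)\big)_+^{\mu/\beta}.$$

Then $F_s$ is a distribution function on $(-\infty,1]$. Define

$$\omega_{a,k}=(1+s)\,v_k\Big(1-\int_{-\min(1,R)}^1y^k\,dF_s(y)\Big).$$

The case $a>1+\beta$ occurs only for the Binomial. There we set $\omega_{a,k}=\hat\omega_{1-a,n-k}$, where a hat denotes the same quantity computed for $n-Z$. Averaging over $a$ gives

$$\omega_k=\mathbb E_a[\omega_{a,k}],\qquad \nu(r)=\mathbb E_a\big[(1+s)F_s'(-r)\,;\,a<1+\beta\big].$$

For $1<r<R$, define

$$B(z)=z^d\,\frac{\phi_{\mu+D\beta}(z)}{\phi_{\mu+D\beta}(1/z)},\qquad
\chi_k(r)=B(-r)\int_{|z|=1}\frac{z^k}{B(z)}\,\frac{r^2-1}{|r+z|^2}\,\frac{|dz|}{2\pi}.$$

The numbers $\chi_k(r)$ are real by conjugation symmetry. Our weight is

$$\boxed{\,w_D^+(k)=\frac{\sigma^2}{p_k}\Big(\omega_k-v_k\int_1^R\chi_k(r)\,\nu(r)\,dr\Big).}\tag{3}$$

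It has order $D$, and it is nonnegative whenever $|B(-r)|\le1$ on $(1,R)$. See Appendix B.

**Poisson example.** Here $B(z)=z^de^{\mu(z-1/z)}$, so

$$|B(-e^t)|=\exp(d\,t-2\mu\sinh t).$$

This is at most $1$ for all $t>0$ exactly when $d\le2\mu$.

## 4 Theory

We give a guarantee valid at every mean, and then locate the barrier. Proofs are in Appendices A–D.

**Proposition 4.1.** Let $\beta\ge-1/2$ and $1\le D\le2(\mu+\beta)+1$. Then $w_D^+$ is a nonnegative order-$D$ weight. If $\mu\ge1$, it also satisfies $w_D^+\le7w_2^\star$.

For a Poisson variable of rate $10$, for example, this gives a sign-preserving estimator of order $21$ that uses one derivative evaluation.

The main theorem shows that only a lower-order improvement is possible. Its scale is

$$\Delta=\left(\tfrac14\kappa_3\log^2\mu\right)^{1/3}.$$

**Theorem 4.2.** Fix $\beta>-1/2$ and $\theta>0$. Put $D=\lceil2\mu+\theta\Delta\rceil$ and $\gamma=(\theta^{3/2}-1)/3$, and let $\mu\to\infty$.

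1. If $\theta<1$, then $0\le w_D^+\le(1+o(1))\,w_2^\star$, uniformly on the support.
2. If $\theta>1$, then $A_D=\mu^{\gamma+o(1)}$. Moreover, there is a nondecreasing objective $f$ with positive gradient, on which Fini-2 is unbiased, such that every order-$D$ hard-sample estimator satisfies
$$\mathbb E[\hat g(f)]\le-\mu^{\gamma-o(1)}\,\partial_\eta\mathbb E[f(Z)].$$

Below the barrier, higher order costs asymptotically nothing in second moment relative to Fini-2, whatever the objective. Above it, exactness forces an estimate that has the wrong sign and is polynomially too large.

**Corollary 4.3.** For fixed $\beta>-1/2$ and $\mu\to\infty$,

$$\boxed{\,D_+=2\mu+(1+o(1))\left(\tfrac14\kappa_3\log^2\mu\right)^{1/3}.}$$

For the Poisson we also determine the cost further from the barrier.

**Proposition 4.4.** Let $Z$ be Poisson, fix $x>2$, and put $D=\lceil x\mu\rceil$. Then

$$\lim_{\mu\to\infty}\frac{\log A_D}{\mu}=x\operatorname{arccosh}(x/2)-\sqrt{x^2-4}.$$

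At small rates, a quadratic test polynomial already shows that Fini-2 has the best possible order.

**Proposition 4.5.** If $Z$ is Poisson with $\mu<(\sqrt{15}-3)/6\approx0.145$, then $D_+=2$.

This range contains the prior rate $0.1$ in the sparse models of He and Wu.

## 5 Related Work

**Finite-order gradient estimators.** ReinMax (Liu et al., 2023) is an order-2 estimator for categorical variables. Wang and Bui (2026) reduce its variance and examine other second-order rules. Ibrahim et al. (2026) study Poisson relaxations, which evaluate the objective off the support.

The closest work is He and Wu (2026). They introduce arbitrary-order weights, interpret the Poisson ones as quadrature rules, and observe that the order-4 variance diverges at small rates. They do not study signs or orders growing with the mean. Identity (2) is the standard finite-difference formula behind GO gradients (Cong et al., 2019).

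**Positive quadrature and moment problems.** Conflicts between order and monotonicity are classical (Godunov, 1959). For Lebesgue measure on an interval, positive rules on $N$ equispaced nodes reach degree $\Theta(\sqrt N)$ (Bernstein, 1937; Wilson, 1970).

Infusino et al. (2015) characterize truncated moment sequences on $\mathbb N_0$ through polynomials that are nonnegative there. Our impossibility proof uses a certificate of this kind, and Proposition 4.5 is an instance of the Percus–Yamada condition that they discuss.

Ait-Haddou (2018) studies positive integer-node rules for the Poisson measure itself, subject to a bound on the largest node. Our target $L$ is a continuous measure, and the whole support is available as nodes. We know of no earlier determination of its maximal positive degree.

**Analytic tools.** We use the Stieltjes representation of fractional powers, the weighted Bernstein–Walsh argument (Saff and Totik, 1997), and the bilinear formula of Meixner (1942). The ratio induction in Lemma C.1 is modeled on Heilmann and Lieb (1972).

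In the Poisson case, the constant $2$ matches the transition of Gross and Witten (1980) for an exponential weight on the circle. The cube-root scale and the rate function in Proposition 4.4 also occur for longest increasing subsequences (see Baik et al., 1999).

## 6 Discussion

**Limitations.** The barrier does not apply to estimators that use values of $f$, or derivatives off the support. The bad objective is a worst case and depends on $\mu$. The asymptotics fix $\beta$, exclude the symmetric Binomial, and do not cover the Negative-Binomial shape derivative. Our weight requires numerical integration, whereas Fini is a polynomial. We have not tested it empirically.

**Conclusion.** For the three classical count families at large mean, order 2 can be raised to about $2\mu$ while keeping the sign guarantee and, asymptotically, the second-moment bound of Fini-2. No hard-sample estimator keeps the sign guarantee beyond the order in Corollary 4.3.

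# Appendix

Constants may depend on $\beta$, $\theta$ and the $x$ of Proposition 4.4. Write $(k)_i$ for the falling factorial, and put

$$[m]_i=m(m+\beta)\cdots(m+(i-1)\beta).$$

Then $\phi_m^{(i)}=[m]_i\,\phi_{m+i\beta}$.

For a polynomial $u$, let $\mathcal G_mu=u(y\partial_y)\phi_m$. This is the analytic continuation of $\mathbb E[u(X)y^X]$, where $X$ has generating function $\phi_m$. In particular $Q=\mathcal G_{\mu+\beta}\,q$. Expanding $u$ in falling factorials shows that, if $\deg u\le d$,

$$\mathcal G_mu=\tilde u\,\phi_{m+d\beta}\quad\text{for a polynomial }\tilde u\text{ of degree at most }d.\tag{4}$$

## A Representation of the Gradient

Put $\varepsilon=\int_1^\infty\nu(r)\,dr$.

**Lemma A.1.** Let $\deg q\le d$, with $d<n$ for the Binomial. Then

$$L(q)=\sum_k\omega_kq(k)-\int_1^RQ(-r)\nu(r)\,dr.\tag{5}$$

There is a number $\delta\le\max(1,1/\mu)$, tending to $0$ as $\mu\to\infty$, such that

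$$\varepsilon\le\delta,\qquad \varepsilon v_k\le\omega_k\le(1+4\delta)\bar v_k.\tag{6}$$

*Proof.* **Step 1: a mixture formula.** For $z>0$ and $0<t<1$,

$$z^t=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{z}{z+x}\,x^{t-1}dx.$$

Integrate in $t$, using $\int_0^1x^t\sin(\pi t)\,dt=\pi(1+x)/(\pi^2+\log^2x)$, and substitute $a=x/(1+x)$. This gives

$$\int_0^1z^t\,dt=\mathbb E_a\Big[\frac z{(1-a)z+a}\Big].$$

Both sides are analytic near $z=1$. On polynomials of degree at most $d$, the unit shift minus the identity is nilpotent, so we may substitute the shift for $z$. Thus $L=\mathbb E_a[L_a]$, where

$$L_a(q)=\sum_kv_k\,g(k+1),\qquad q(x)=(1-a)g(x+1)+a\,g(x),\qquad\deg g\le d.$$

Steps 2 and 3 assume $a<1+\beta$. They are valid for every $\beta>-1$.

**Step 2: a differential equation.** Let $G=\mathcal G_\mu g$. By (1),

$$G'=\mu\sum_kv_kg(k+1)y^k,\qquad \mu G+\beta yG'=\sigma^2\sum_kv_kg(k)y^k.$$

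Hence $L_a(q)=G'(1)/\mu$, and

$$\big(1-\beta s(1-y)\big)\,G'/\mu+sG=(1+s)Q.\tag{7}$$

Equation (7) extends to all $y\le1$ by analyticity. Where $F_s>0$, we also have

$$\big(1-\beta s(1-y)\big)F_s'=\mu sF_s.\tag{8}$$

Multiplying (7) by $F_s'$ therefore gives $s(F_sG)'=(1+s)QF_s'$.

The product $F_sG$ vanishes at $1-1/(\beta s)$ if $\beta>0$, and at $-\infty$ if $\beta=0$. If $\beta<0$, it vanishes at $-R$, by (4) and $d<n$. Integrating from that point to $1$ gives $sG(1)=(1+s)\int_{-R}^1Q\,dF_s$.

Now evaluate (7) at $y=1$:

$$L_a(q)=(1+s)\Big(Q(1)-\int_{-R}^1Q\,dF_s\Big)
=\sum_k\omega_{a,k}q(k)-(1+s)\int_{-R<y<-1}Q\,dF_s.\tag{9}$$

**Step 3: bounds.** Since $|y^k|\le1$ on $[-1,1]$,

$$\omega_{a,k}\ge(1+s)F_s(-1)\,v_k\ge0.$$

For the upper bound we may assume $v_k>0$, so that $\mu+\beta(k+1)\ge0$. Let $\alpha_k=\int_0^1y^k\,dF_s$. Integrate (8) against $y^k$ on $[0,1]$, and use $\alpha_{k+1}\le\alpha_k$:

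$$\frac{\mu s}{k+1}=(1-\beta s)\alpha_k+s\Big(\beta+\frac\mu{k+1}\Big)\alpha_{k+1}\le\Big(1+\frac{\mu s}{k+1}\Big)\alpha_k.$$

Thus $(1+s)(1-\alpha_k)\le H(k+1)$, where $H(x)=(1+s)x/(x+\mu s)$. In particular, $(1+s)F_s(0)\le H(1)$.

The function $H$ is concave with $H(0)=0$, so it is subadditive. Therefore

$$\omega_{a,k}\le(1+s)v_k\big(1-\alpha_k+F_s(0)\big)\le v_k\big(H(k)+2H(1)\big).$$

For $k\ge1$, (1) gives $1/H(k)=(1-a)+a\,v_k/v_{k-1}$. So $v_kH(k)$ is a weighted harmonic mean of $v_k$ and $v_{k-1}$. Bounding it by the arithmetic mean yields, for all $k\ge0$,

$$\omega_{a,k}\le(1-a)v_k+a\,v_{k-1}+2H(1)v_k.\tag{10}$$

**Step 4: reflection and averaging.** Let $Z$ be Binomial and $a>1+\beta$. The variable $n-Z$ has

$$\hat\beta=-1-\beta,\qquad \hat\mu\ge\mu,\qquad \hat R\le1,\qquad \hat v_k=v_{n-1-k}.$$

Taking $\hat q(x)=q(n-x)$ and $\hat g(x)=g(n+1-x)$ shows that $L_a(q)=\hat L_{1-a}(\hat q)$.

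Since $1-a<1+\hat\beta$, Steps 2 and 3 apply to $n-Z$. The last integral in (9) is then empty. So $L_a(q)=\sum_k\omega_{a,k}q(k)$ with $\omega_{a,k}\ge0$, and (10) holds with last term $2\hat H(1)v_{k-1}$.

Let $\delta$ be $\mathbb E_a[H(1);\,a<1+\beta]$ or, for the Binomial, the larger of this and its reflected counterpart. We have

$$H(1)=\frac{1+s}{1+\mu s}\le\max(1,1/\mu),$$

and $\delta\to0$ by dominated convergence. Averaging over $a$, whose mean is $1/2$, proves (5) and (6). The interchanges are justified by (10) and the boundedness of $Q$ on $(-R,-1]$. ∎

**Lemma A.2.** There is $c_0>0$ such that, for large $\mu$ and all $r\ge1$,

$$\frac{c_0}{r^2\log^2\mu}\le\nu(r)\le\frac4r.$$

In particular, $\varepsilon\ge c_0/\log^2\mu$.

*Proof.* Put $x=s(1+r)$, so that $F_s'(-r)=\mu s\,(1-\beta x)_+^{(\mu-\beta)/\beta}$.

We have $(1-\beta x)_+^{1/\beta}\le1/(1+x)$. For $\mu\ge\max(4,2\beta)$, Bernoulli's inequality gives $(1+x)^{\mu-\beta}\ge(1+\mu x/4)^2$. Hence

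$$(1+s)F_s'(-r)\le\frac{1+s}{1+\mu x/4}\cdot\frac{\mu s}{1+\mu x/4}\le\frac4{1+r}.$$

For the lower bound, restrict to the event $1\le\mu x\le2$, on which $F_s'(-r)\gtrsim1/r$. On this event

$$\log\frac a{1-a}=\log\frac{(1+\beta)s}{1-\beta s}$$

ranges over an interval of length $\log2+o(1)$ located at $-\log(\mu(1+r))+O(1)$. The event thus has probability $\gtrsim1/\log^2(\mu(1+r))\gtrsim1/(r\log^2\mu)$. ∎

## B Analysis of the Weight

Put $\rho=\int_1^R|B(-r)|\,\nu(r)\,dr$. This is finite, because $B(-r)$ is bounded on $(1,R)$.

**Lemma B.1.** The weight $w_D^+$ has order $D$ and satisfies $|w_D^+|\le(1+4\delta+2\rho)\,w_2^\star$. It is nonnegative if $\rho\le\varepsilon$.

*Proof.* If $\beta=-1/2$, then $R=1$ and the claim is Lemma A.1. Otherwise $\phi_{\mu+D\beta}$ is analytic and nonzero on the closed unit disc, and $|B|=1$ on the unit circle. For $\deg q\le d$, (4) gives

$$Q(z)/B(z)=z^{-d}\,\tilde q(z)\,\phi_{\mu+D\beta}(1/z).\tag{11}$$

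The right side is analytic on $|z|\ge1$, including at infinity. Poisson's formula for the exterior of the disc gives

$$Q(-r)=\sum_kv_kq(k)\chi_k(r).$$

The Poisson kernel has mass one, so $|\chi_k(r)|\le|B(-r)|$.

Substituting into (5) yields $\mathbb E[w_D^+(Z)q(Z)]=\sigma^2L(q)$, which is order $D$. The term subtracted from $\omega_k$ in (3) has modulus at most $\rho v_k\le2\rho\bar v_k$. The remaining claims follow from (6). ∎

To bound $\rho$ for $\beta>-1/2$, put

$$\Phi(t)=\log|B(-e^t)|,\qquad J=d-2(\mu+\beta),\qquad \xi=2(1+\beta)(\cosh t-1).$$

For $0\le t<\log R$ we have $(1+\beta+\beta e^t)(1+\beta+\beta e^{-t})=b^2+\beta\xi>0$. Also $\Phi(0)=0$, and

$$\Phi'(t)=d-(\mu+D\beta)\frac{2b+\xi}{b^2+\beta\xi}
=\frac1b\Big(J-(\mu+D\beta)\frac{\xi}{b^2+\beta\xi}\Big).\tag{12}$$

The last fraction increases with $\xi$, so $\Phi$ is concave.

**Proof of Proposition 4.1.** The hypothesis says $J\le0$, and it implies $D\le n$ for the Binomial. If $\beta=-1/2$, then $\rho=0$. Otherwise (12) gives $\Phi\le0$. In both cases $\rho\le\varepsilon\le\delta$. Apply Lemma B.1, noting that $\delta\le1$ when $\mu\ge1$. ∎

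**Lemma B.2.** In the setting of Theorem 4.2, $\rho\le\mu^{\gamma+o(1)}$.

*Proof.* Here $J\sim\theta\Delta$ and $\mu+D\beta\sim b\mu$. Put $t_*=\sqrt{bJ}/\sigma=\mu^{-1/3+o(1)}$. Uniformly on $[0,2t_*]$, (12) gives

$$\Phi'(t)=J/b-(1+o(1))\,\sigma^2t^2/b^2.$$

By concavity, $\Phi'\le-J/b$ beyond $2t_*$, and

$$\max\Phi=(1+o(1))\,\frac{2J^{3/2}}{3\sqrt{\kappa_3}}=\Big(\frac{\theta^{3/2}}3+o(1)\Big)\log\mu.$$

Lemma A.2 now yields

$$\rho\le4\int_0^{\log R}e^{\Phi(t)}dt\le4\,(2t_*+b/J)\,e^{\max\Phi}=\mu^{\gamma+o(1)}.\qquad∎$$

## C The Certificate Polynomial

Let $\beta>-1/2$ and let $\mu$ be large. Take an even integer $j\ge2$, with $j=o(\mu)$ if $\beta\ne0$ and $j=O(\mu)$ if $\beta=0$. Put

$$h=j-1,\qquad M=\mu+(j+1)\beta,\qquad T(y)=\frac{1-y}{1-cy}.$$

Let $\varpi_k$ be the law with generating function $\phi=\phi_M$. Its orthogonal polynomials are the Meixner, Krawtchouk or Charlier polynomials

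$$C_i(x)=\sum_{t=0}^i\binom it\frac{(-1)^t(x)_t}{[M]_t}.$$

We use the following standard facts (Koekoek et al., 2010, §§9.10, 9.11, 9.14). For indices in the support of $\varpi$,

$$C_i(k)=C_k(i),\qquad \mathcal G_MC_i=\phi\,T^i,\qquad \sum_k\varpi_kC_i(k)C_l(k)=\mathbf 1_{i=l}\,\frac{\varpi_0}{\varpi_i},\tag{13}$$

$$-xC_l=(M+\beta l)(C_{l+1}-C_l)+(1+\beta)\,l\,(C_{l-1}-C_l).\tag{14}$$

The recurrence (14) is an identity of rational functions in $(M,\beta)$.

**Lemma C.1.** If $0\le i,l\le M$ and $1\le r<R$, then $\mathcal G_M(C_iC_l)(-r)>0$.

*Proof.* We first derive Meixner's bilinear formula in this notation. For small $y$ and $z$, (13) gives

$$\sum_l\varpi_lz^l\,\mathcal G_M(C_iC_l)(y)=\phi(z)\,\phi(yT(z))\,T(yT(z))^i.$$

Put $\zeta=zT(y)$ and $\tau=-y/((1+\beta)(1-y)^2)$. Since $(1-cz)(1-cyT(z))=(1-cy)(1-c\zeta)$, the right side equals

$$\phi(y)\,T(y)^i\,\phi(\zeta)\Big(1-\frac{\tau\zeta}{1+\beta-\beta\zeta}\Big)^i.$$

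Expand the last factor, using $\sum_l\varpi_l(l)_t\zeta^l=[M]_t\,\phi(\zeta)\big(\zeta/(1+\beta-\beta\zeta)\big)^t$. Comparing coefficients of $z^l$ gives

$$\mathcal G_M(C_iC_l)(y)=\phi(y)\,T(y)^{i+l}\,V_l,\qquad V_l=\sum_t\binom it\frac{(-\tau)^t(l)_t}{[M]_t}.$$

This extends to $y=-r$ by analyticity. There $\phi$ and $T$ are positive, so it remains to show $V_l>0$.

The number $V_l$ is $C_l(i)$ with parameters $(M/\tau,\beta/\tau)$. Hence (14) gives

$$(M+\beta l)(V_l-V_{l+1})=\tau iV_l+(\tau+\beta)\,l\,(V_{l-1}-V_l).$$

For $r\ge1$, $\tau$ decreases in $r$, and for the Binomial it equals $-\beta$ at $r=R$. Thus

$$0<\tau\le\frac1{4(1+\beta)},\qquad 0\le\tau+\beta\le\frac{b^2}{4(1+\beta)}.$$

We show by induction that $V_l>0$ and $V_{l-1}/V_l\le1+1/b$. We have $V_0=1$, and the ratio condition is not needed at $l=0$. If the claim holds at $l$, then $i+l\le2M$ gives

$$1-\frac{V_{l+1}}{V_l}\le\frac{i+bl}{4(1+\beta)(M+\beta l)}\le\frac1{2(1+\beta)}=\frac1{1+b}.$$

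So $V_{l+1}/V_l\ge b/(1+b)$, which is the claim at $l+1$. ∎

Our certificate is a falling factorial times a squared reproducing kernel:

$$q(x)=\frac{(x)_j\,P(x-j)^2}{[\mu+\beta]_j},\qquad P(x)=\sum_{0\le i\le M}\frac{\varpi_i}{\varpi_0}\,C_i(-h)\,C_i(x).\tag{15}$$

It is nonnegative on $\mathbb N_0$, and its degree is at most $j+2M=2(\mu+\beta)+bj$. Define

$$I_i=\int_0^R\frac{\phi(-r)}{\varpi_0}\,T(-r)^i\,r^{h-1}dr,\qquad S=\sum_{0\le i\le M}\frac{\varpi_iI_i^2}{I_0}.$$

**Lemma C.2.** We have $\bar L(q)>0$. There is $c_1>0$ such that, whenever $S\ge1$,

$$\frac{L(q)}{\bar L(q)}\le5-\frac{c_1(S-1)}{\log^2\mu}.$$

*Proof.* **Step 1: a Mellin identity.** For $\deg u\le2M$, repeated integration by parts gives

$$\int_0^R(\mathcal G_Mu)(-r)\,r^{h-1}dr=u(-h)\,\varpi_0I_0.\tag{16}$$

The boundary terms at $0$ vanish because $h\ge1$. Those at $R$ vanish for the following reasons.

- If $\beta=0$, the functions decay exponentially.
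- If $\beta>0$, they are $O(r^{-M/\beta})$, and $M/\beta>h$.
- If $\beta<0$, then $\phi$ has a zero of order $M/|\beta|>2M$ at $-R$.

Taking $u=C_i$ gives $C_i(-h)=I_i/I_0>0$.

**Step 2: the negative term.** Since $\phi_{\mu+\beta}^{(j)}=[\mu+\beta]_j\,\phi$, we have $Q(y)=y^j\,\mathcal G_M(P^2)(y)$. The coefficients of $P$ in (15) are positive and $j$ is even. Lemma C.1 therefore gives $Q(-r)>0$ on $[1,R)$.

By orthogonality,

$$Q(1)=P(-h)=\frac{S}{\varpi_0I_0}>0.$$

Applying (16) to $P^2$ gives $\int_0^RQ(-r)\,r^{-2}dr=S\,Q(1)$.

On $[0,1]$ we have $|Q(-r)|\le r^jQ(1)$, so that interval contributes at most $Q(1)$. Equations (5) and (6) and Lemma A.2 now yield

$$L(q)\le5\bar L(q)-\frac{c_0}{\log^2\mu}\,(S-1)\,Q(1).$$

**Step 3: normalization.** Clearly $\bar L(q)\ge Q(1)/2>0$. It remains to show $\bar L(q)=O(Q(1))$.

Put $U=\mathcal G_\mu q$ and $\bar k=U'(1)/U(1)\ge0$. By (1),

$$\frac{\bar L(q)}{Q(1)}=\frac{\mu+b\bar k}{2(\mu+\beta\bar k)}.$$

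Let $N=\deg q$. The coefficients of $U$ are nonnegative, so $|U|\le U(1)$ on the unit circle. The factorization used in (11) and the maximum principle give

$$U(y)\le U(1)\,y^N\,\frac{\phi_{\mu+N\beta}(y)}{\phi_{\mu+N\beta}(1/y)}$$

for $y$ slightly above $1$. Differentiating at $y=1$ gives $\bar k\le2\mu+bN=O(\mu)$.

This suffices if $\beta\ge0$. If $\beta<0$, then $N\le(2+o(1))\mu$, so $\mu+\beta\bar k\ge(b^2-o(1))\mu$, and the ratio is again bounded. ∎

**Lemma C.3.** If $j\sim\theta\Delta/b$, then $S\ge\mu^{\gamma-o(1)}$.

*Proof.* Put $r_*=\sqrt{h(1+\beta)/M}$. Note that $h=\mu^{1/3+o(1)}$, so $h^2/M\to0$ and $Mr_*^4\to0$. A Beta or Gamma integral and Stirling's formula give

$$I_0=\frac{(h-1)!\,(1+\beta)^h}{\prod_{l=1}^h(M-l\beta)}\asymp h^{-1/2}e^{-h}r_*^{2h}.$$

Take $M-\mu^{1/3}\le i\le M$, and restrict $I_i$ to $r=r_*(1+t)$ with $0\le t\le h^{-1/2}$. There

$$T(-r)^{i-M}\ge e^{-O(\mu^{1/3}r_*)}=\mu^{-o(1)}.$$

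Also,

$$\log\frac{\phi(-r)T(-r)^M}{\varpi_0}=M\Big(\log(1+r)-\frac{\log(1+cr)}c\Big)
=-\frac h2(1+t)^2+\frac{M(1-c^2)r^3}3+o(1).$$

The cubic term is at least its value at $r_*$, which is

$$\frac{b\,h^{3/2}}{3\sqrt{M(1+\beta)}}=\Big(\frac{\theta^{3/2}}6+o(1)\Big)\log\mu.$$

Finally, $h\log(1+t)-\frac h2(1+t)^2\ge-\frac h2-1$ on this range. Therefore

$$I_i\ge h^{-1/2}e^{-h/2}r_*^h\,\mu^{\theta^{3/2}/6-o(1)},\qquad
\frac{I_i^2}{I_0}\ge\mu^{\theta^{3/2}/3-1/6-o(1)}.$$

By Stirling's formula, each of these $\asymp\mu^{1/3}$ indices has $\varpi_i\asymp\mu^{-1/2}$. Summing gives $S\ge\mu^{\theta^{3/2}/3-1/3-o(1)}$. ∎

## D Proofs of the Barriers

**Lemma D.1.** Let $q$ be a polynomial of degree less than $D$, nonnegative on the support, with $\bar L(q)>0$. Then:

1. $A_D\ge|L(q)|/\bar L(q)$.
2. There is a nondecreasing objective with gradient $\sigma^2\bar L(q)$ on which Fini-2 is unbiased and every order-$D$ hard-sample estimator has mean $\sigma^2L(q)$.

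*Proof.* An order-$D$ weight satisfies

$$\sigma^2|L(q)|=|\mathbb E[w(Z)q(Z)]|\le A(w)\,\sigma^2\bar L(q).$$

For part 2, let $f'$ be the piecewise-linear interpolant of $q$ on the support. Then $f'\ge0$ and $L(f')=\bar L(f')=\bar L(q)$.

A hard-sample estimator has the same output distribution on $f$ as on a polynomial antiderivative of $q$. On the latter it is unbiased, so its mean is $\sigma^2L(q)$. ∎

**Proof of Theorem 4.2.** For large $\mu$, the Binomial condition $D\le n$ holds because $\beta>-1/2$.

If $\theta<1$, then $\gamma<0$. Lemmas A.2 and B.2 give $\rho\le\varepsilon$ for large $\mu$, and both $\rho$ and $\delta$ tend to $0$. Lemma B.1 proves part 1.

If $\theta>1$, Lemmas B.1 and B.2 give $A_D\le\mu^{\gamma+o(1)}$. Let $j$ be the largest even integer not exceeding $J/b$. Then (15) has degree at most $D-1$, and $j\sim\theta\Delta/b$. Lemmas C.2 and C.3 give

$$L(q)/\bar L(q)\le-\mu^{\gamma-o(1)}.$$

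Lemma D.1 gives the matching lower bound on $A_D$ and the required objective. ∎

**Proof of Corollary 4.3.** For each $\theta<1$, part 1 of the theorem gives $D_+\ge2\mu+\theta\Delta$ for large $\mu$. For each $\theta>1$, part 2 gives $D_+<\lceil2\mu+\theta\Delta\rceil$ for large $\mu$. ∎

**Proof of Proposition 4.4.** Let $t_0=\operatorname{arccosh}(x/2)$. The claimed limit is $\Psi=xt_0-2\sinh t_0$.

Here $\Phi(t)=d\,t-2\mu\sinh t$. Lemma A.2 and Laplace's method give $\rho\le e^{\mu\Psi+o(\mu)}$. Lemma B.1 then gives the upper bound.

For the lower bound, choose $j$ as in the proof of Theorem 4.2. Then $M=\mu$ and $h\sim\ell\mu$, where $\ell=x-2$. Keep only the term $i=\lfloor\mu\rfloor$ of $S$, for which $\varpi_i\asymp\mu^{-1/2}$. We have

$$I_0=(h-1)!/\mu^h=e^{\mu(\ell\log\ell-\ell)+o(\mu)}.$$

For fixed $r>0$, restricting the integral to $[r,r+1/\mu]$ gives

$$I_i\ge e^{\mu(\ell\log r+\log(1+r)-r)-o(\mu)}.$$

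Take $r=e^{t_0}-1$, so that $\ell=r^2/(1+r)$. Then

$$\frac{\log S}{\mu}\ge(\ell+2)\log(1+r)-2r+\ell-o(1)=\Psi-o(1).$$

Since $\Psi>0$, Lemmas C.2 and D.1 complete the proof. ∎

**Proof of Proposition 4.5.** Fini-2 is nonnegative, so $D_+\ge2$. The polynomial $q(x)=x(x-1)$ is nonnegative on $\mathbb N_0$. It has $L(q)=\mu^2+\mu-1/6$, which is negative in the stated range. Lemma D.1 excludes order $3$. ∎
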